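\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\zm}{z_{\max}}
\newcommand{\zb}{\overline{z}_0}
\DeclareMathOperator{\dist}{dist}

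\begin{document}
\title{A Sample Path Cost Analysis of the Drift-Plus-Penalty Algorithm for Infeasible Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the time average cost of the drift-plus-penalty algorithm with weight $V$ when the time average constraints may be infeasible. The expected cost exceeds the optimum among least-violation policies by at most $\mathcal O(1/V)$. We show that this can fail on almost every sample path. In an example with two constraints the optimum is zero, and for every $V$ the upper limit of the time average cost is the largest possible one-slot cost. For every problem with nondegenerate arrival noise, we then identify the cost attained with high probability and the cost attained with probability 1 as $V\to\infty$. Both are determined by the second-order contact between the capacity region and its cost-limited subregions, the latter through a series test. Nothing is lost with one constraint, with a polyhedral region, or at almost every load. In the worst case, accuracy $\varepsilon$ with confidence $1-\delta$ takes $V=\Theta(\frac1\varepsilon\log\frac1\delta)$, however long the algorithm runs. A nondecreasing weight $V[t]$ is optimal with probability 1 on every problem if and only if $V[t]/\log\log t\to\infty$ and $V[t]/t\to0$.
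\end{abstract}

\section{Introduction}
Let $w[1],w[2],\ldots$ be independent and identically distributed (i.i.d.) random events with an unknown law. In slot $t$ a controller sees $w[t]$ and selects $\mathbf z[t]=(z_0[t],\ldots,z_L[t])$ from a set $\mathcal A(w[t])\subset\mathbb R^{L+1}$. Given a \emph{load} $\ba\in\mathbb R^L$, put $\bg[t]\triangleq\ba+(z_1[t],\ldots,z_L[t])$. An overline denotes an average over the first $T$ slots, as in $\zb[T]=\frac1T\sum_{t=1}^Tz_0[t]$. The controller would like to solve, with probability 1,
\begin{equation}\label{problem}
\min~\limsup_{T\to\infty}\zb[T]\qquad\textrm{s.t.}\qquad\limsup_{T\to\infty}\overline{\bg}[T]\le\mathbf 0,
\end{equation}
where vector limits and inequalities are entrywise.

We do not assume that \eqref{problem} is feasible. There is a unique vector $\bb\ge\mathbf0$ of least Euclidean norm for which the constraints $\limsup\overline\bg[T]\le\bb$ can be met. Let $z^{opt}$ be the minimum cost under these relaxed constraints. If \eqref{problem} is feasible, then $\bb=\mathbf 0$ and $z^{opt}$ is its optimal value.

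For strictly feasible problems, Wei, Yu and Neely \cite{WYN} showed that the expected performance guarantee of the drift-plus-penalty algorithm also holds on sample paths, at the price of logarithmic factors in the running time. We ask whether a longer run still removes the expectation when the problem is infeasible, and what the sample path cost is if it does not.

\subsection{Related problems and applications}
In a network, $\ba$ is a vector of arrival rates, $-z_l[t]$ is the service offered to queue $l$, and $z_0[t]$ is the energy spent \cite{Neely2010}. Infeasibility means overload. A controller that does not know the statistics cannot rule out overload in advance, so it runs the same algorithm in both regimes. Some backlog must then grow. One would still like the algorithm to spend no more energy than is needed to make that growth as slow as possible. Section \ref{sec:app} treats a load balancing problem of this kind.

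\subsection{The drift-plus-penalty algorithm}
The algorithm \cite{Neely2010} extends the max-weight rule of \cite{TE}. It keeps a vector of virtual queues, starting from $\bQ[1]=\mathbf0$, and performs two steps in slot $t$:
\begin{itemize}
\item Choose $\mathbf z[t]\in\mathcal A(w[t])$ to minimize $V[t]z_0[t]+\bQ[t]\cdot\bg[t]$.
\item Set $\bQ[t+1]=\max\{\bQ[t]+\bg[t],\mathbf0\}$.
\end{itemize}
The weights $V[t]$ are deterministic, positive and nondecreasing. The standard algorithm has a constant weight $V[t]=V$.

\subsection{Related algorithms and sample path guarantees}
Under a slackness condition, the cost is within $\mathcal O(1/V)$ of optimal with probability 1 \cite{NeelyP1}. Under the same condition, \cite{WYN} takes $V=1/\varepsilon$ and obtains an $\mathcal O(\varepsilon)$ approximation with probability $1-2\delta$ after $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon,1/\delta)$ slots. It gives a better bound for one constraint by truncating the queue at a deterministic level. In both bounds the weight is independent of $\delta$. For guarantees in expectation, slackness can be replaced by a Lagrange multiplier \cite{NeelySimple}. High probability bounds for related online algorithms appear in \cite{YNW} and, without slackness, in \cite{YLL}. All of these works assume feasibility.

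Overload has been studied through the growth of the backlog under max-weight and backpressure policies \cite{GT,SW,CAB}. In particular, the limit $\bQ[t]/t\to\bb$ is known for max-weight scheduling of parallel queues \cite[Theorem 3.1]{CAB}. In deterministic convex optimization, the augmented Lagrangian method solves the least-violation problem when the original problem is infeasible \cite{CG,DZ,ACT}. These results suggest that drift-plus-penalty should behave likewise. We know of no earlier analysis of its sample path cost in overload.

\subsection{Contributions and roadmap to proof}
We define two geometric quantities $z^{pr}$ and $z^{as}$, with $z^{opt}\le z^{pr}\le z^{as}$, and prove the following.
\begin{enumerate}
\item The expected cost is at most $z^{opt}+\mathcal O(1/V)$. As $V\to\infty$, the best cost level that holds with probability tending to 1 is $z^{pr}$, and the almost sure upper limit of the cost tends to $z^{as}$ (Theorems \ref{thm:upper} and \ref{thm:lower}). The lower bounds assume nondegenerate arrival noise and hold for every $V$.
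\item Either inequality can be strict with two constraints (Section \ref{sec:app}). The three values agree for one constraint, for polyhedral problems and for almost every load (Theorem \ref{thm:nogap}).
\item The weight $V=\frac1\varepsilon\log\frac4\delta$ gives an $\mathcal O(\varepsilon)$ approximation with probability $1-\delta$ on every problem, with convergence time $\frac1{\varepsilon^3}\log\frac4\delta$ (Theorem \ref{thm:time}). This order of $V$ is necessary (Corollary \ref{cor:example}).
\item The exact growth threshold for almost sure optimality on all problems is $\log\log t$ (Theorem \ref{thm:growing}).
\end{enumerate}

The mechanism is as follows. In overload $\bQ[t]$ has length of order $t$, and its direction fluctuates by order $t^{-1/2}$. If the capacity region is curved, an expensive option that follows this fluctuation improves $\bQ[t]\cdot\bg[t]$ by order $t\cdot(t^{-1/2})^2=1$. This gain never decays. By the law of the iterated logarithm, it exceeds any fixed multiple of $V$ on infinitely many time scales.

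The proof of the main result has three steps. We first truncate the queue vector by projecting it onto a scaled copy of the capacity region, which extends the one-constraint truncation of \cite{WYN}. We then bound the remaining error by a modulus of contact. For the converse, we tilt the arrivals toward a nearby load at which cheap policies are inefficient.

\section{Assumptions and Preliminaries}
\subsection{Basic assumptions}
\begin{assumption}\label{as:bounded}
The sets $\mathcal A(w)$ are nonempty and compact. Every option satisfies $|z_0|\le\zm$ and $\|\bg\|\le B$, where $\zm,B>0$. Each decision $\mathbf z[t]$ is a measurable function of $w[1],\ldots,w[t]$.
\end{assumption}
This assumption is in force throughout, and it allows any measurable tie-breaking rule. The next assumption is used only for lower bounds.
\begin{assumption}[Nondegenerate arrivals]\label{as:noise}
We have $w[t]=(w'[t],\bv[t])$ and $\mathcal A(w[t])=\mathcal A'(w'[t])+(0,\bv[t])$. The vector $\bv[t]\in\mathbb R^L$ is bounded, has mean zero and is independent of $w'[t]$. Its covariance matrix $\Sigma$ has least eigenvalue $\sigma^2>0$.
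\end{assumption}
For example, it holds when the queues receive independent Bernoulli arrivals with means in $(0,1)$.

\subsection{Stationary policies and the least-violation problem}
A randomized stationary policy chooses $\mathbf z[t]$ as a function of $w[t]$ and independent randomness. Let $\mathcal P$ be the closure of the set of expectations $\E\mathbf z[t]$ of such policies. It is compact and convex. The loads that can be supported at cost $s$ form the set
\[
\C_s\triangleq\{\bx\in\mathbb R^L:\ \bx+(y_1,\ldots,y_L)\le\mathbf0\textrm{ for some }\mathbf y\in\mathcal P\textrm{ with }y_0\le s\}.
\]
These sets are closed, convex and closed under decreasing any entry. The \emph{capacity region} is $\C\triangleq\C_{\zm}$. On it define the convex function $\phi(\bx)\triangleq\min\{s:\bx\in\C_s\}$, which satisfies $|\phi|\le\zm$. With $\Pi$ the Euclidean projection onto $\C$, put
\[
\bp\triangleq\Pi\ba,\qquad\bb\triangleq\ba-\bp,\qquad z^{opt}\triangleq\phi(\bp).
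\]
The projection property gives
\begin{equation}\label{normal}
\bb\cdot(\bp-\bx)\ge0\quad\textrm{for all }\bx\in\C,
\end{equation}
and hence $\bb\ge\mathbf0$. Let $\F_t$ be generated by $w[1],\ldots,w[t]$, and define
\[
m[t]\triangleq\E[z_0[t]\mid\F_{t-1}],\qquad\bx[t]\triangleq\ba-\E[\bg[t]\mid\F_{t-1}],\qquad\bze[t]\triangleq\bg[t]-\E[\bg[t]\mid\F_{t-1}].
\]
Thus $\bg[t]-\bb=\bp-\bx[t]+\bze[t]$. By the strong law for bounded martingale differences, $\zb[T]-\overline m[T]\to0$ and $\overline\bze[T]\to\mathbf0$ with probability 1. The following comparison is standard \cite{Neely2010}.

\begin{lemma}\label{lem:key}
Under any policy, the average of $\bx[t]$ over a finite set of slots lies in $\C_s$, where $s$ is the average of $m[t]$ over those slots. Under drift-plus-penalty,
\begin{equation}\label{key}
V[t]m[t]-\bQ[t]\cdot\bx[t]\le V[t]\phi(\bx)-\bQ[t]\cdot\bx\quad\textrm{for all }\bx\in\C.
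\end{equation}
\end{lemma}
\begin{proof}
For a fixed history, the decision in slot $t$ is a stationary policy. Hence $(m[t],-\bx[t])\in\mathcal P$, and the first claim follows by convexity. The algorithm minimizes its weighted sum for each value of $w[t]$. Its conditional mean therefore minimizes the same linear function over $\mathcal P$. Since $\bQ[t]\ge\mathbf0$, this gives \eqref{key}.
\end{proof}
The first claim justifies our benchmark. Every limit point of $\overline\bg[T]$ lies in $\ba-\C$, whose least-norm element is $\bb$. Also, since $\mathcal P$ is compact, with probability 1,
\begin{equation}\label{benchmark}
\limsup_{T\to\infty}\overline\bg[T]\le\bb\quad\Longrightarrow\quad\liminf_{T\to\infty}\zb[T]\ge z^{opt}.
\end{equation}

\subsection{Contact between cost levels}
The function
\[
e_s(\bu)\triangleq\tfrac12\dist(\bu,\C_s)^2-\tfrac12\dist(\bu,\C)^2\in[0,\infty]
\]
measures the extra violation that a cost budget $s$ causes at load $\bu$. It vanishes at $\ba$ exactly when $s\ge z^{opt}$. The sample path cost depends on how fast it grows near $\ba$.

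\begin{definition}
For integers $k\ge0$, let $\omega_k(s)\triangleq4^k\max\{e_s(\bu):\|\bu-\ba\|\le2^{-k}\}$. With the convention $e^{-c/0}=0$, define
\begin{align*}
z^{pr}&\triangleq\inf\{s:\ \omega_k(s)\to0\textrm{ as }k\to\infty\},\\
z^{as}&\triangleq\inf\Big\{s:\ \sum\nolimits_ke^{-c/\omega_k(s)}<\infty\textrm{ for some }c>0\Big\}.
\end{align*}
\end{definition}
The modulus $\omega_k(s)$ is nonincreasing in $s$. It is zero for $s\ge\zm$, and it tends to infinity with $k$ for $s<z^{opt}$. Hence $z^{opt}\le z^{pr}\le z^{as}\le\zm$.

\section{Convergence Time Analysis}
\subsection{Drift of the centered queue}
Define the centered queue, the unused service, and the slack in \eqref{key} at $\bx=\bp$:
\begin{align*}
\bR[t]&\triangleq\bQ[t]-(t-1)\bb,\\
\bnu[t]&\triangleq\bQ[t+1]-\bQ[t]-\bg[t]\ge\mathbf0,\\
\psi[t]&\triangleq V[t](z^{opt}-m[t])-\bQ[t]\cdot(\bp-\bx[t])\ge0.
\end{align*}

\begin{lemma}\label{lem:drift}
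In every slot,
\begin{multline}\label{drift}
\tfrac12\|\bR[t+1]\|^2-\tfrac12\|\bR[t]\|^2+V[t](m[t]-z^{opt})+\psi[t]+(t-1)\,\bb\cdot(\bp-\bx[t]+\bnu[t])\\
\le\tfrac12\|\bg[t]-\bb\|^2+\bR[t]\cdot\bze[t].
\end{multline}
The last two terms on the left are nonnegative. Moreover, $\|\bg[t]-\bb\|\le2B$ and $\E[\|\bg[t]-\bb\|^2\mid\F_{t-1}]\le B^2$.
\end{lemma}
\begin{proof}
Since $\bQ[t+1]\cdot\bnu[t]=0$,
\[
\|\bR[t]+\bg[t]-\bb\|^2=\|\bR[t+1]-\bnu[t]\|^2\ge\|\bR[t+1]\|^2+2t\,\bb\cdot\bnu[t].
\]
To obtain \eqref{drift}, expand the left side and substitute
\begin{equation}\label{inner}
\bR[t]\cdot(\bp-\bx[t])=V[t](z^{opt}-m[t])-\psi[t]-(t-1)\,\bb\cdot(\bp-\bx[t]).
\end{equation}
Nonnegativity follows from \eqref{normal}. The last two claims follow from $\|\bb\|\le\|\ba-\bx[t]\|\le B$ and $\bb\cdot(\ba-\bx[t])\ge\|\bb\|^2$.
\end{proof}
For a constant weight, summing \eqref{drift} and taking expectations shows that the usual guarantee survives infeasibility:
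\begin{equation}\label{expected}
\E\,\zb[T]\le z^{opt}+\frac{B^2}{2V}\quad\textrm{for all }T.
\end{equation}

\subsection{Tail bound for the centered queue}
The next lemma collects the concentration bounds we need. It is proved in Appendix \ref{app:conc}. Part 2 uses an exponential moment with decreasing weights, as in \cite{Liu}.

\begin{lemma}\label{lem:conc}
1. Let $\bd[t]$ be $\F_{t-1}$-measurable and let $n,\lambda>0$. With probability at least $1-e^{-\lambda}$,
\[
\sum_{t=1}^T\bd[t]\cdot\bze[t]\le\frac1{2n}\sum_{t=1}^T\|\bd[t]\|^2+nB^2\lambda\quad\textrm{for all }T.
\]
2. Fix a slot $i$ and a real $N>0$. Suppose $(\bR[t]-\bR[i])\cdot(\bp-\bx[t])\le h[t]$ for $t\ge i$, where $h[t]\ge0$ is $\F_{t-1}$-measurable. Then, for $i\le t\le i+N$, the process
\[
\exp\left(\frac{\|\bR[t]-\bR[i]\|^2-4\sum_{\tau=i}^{t-1}h[\tau]}{4B^2N}-2\right)
\]
is bounded above by a nonnegative supermartingale with initial value 1.
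\end{lemma}

\begin{corollary}\label{cor:queue}
For $N,\lambda>0$, with probability at least $1-e^{-\lambda}$,
\begin{equation}\label{queue}
\|\bR[t+1]\|^2\le8\zm tV[t]+4B^2N(2+\lambda)\quad\textrm{for all }1\le t\le N.
\end{equation}
With probability 1, $\|\bR[t]\|^2=\mathcal O(tV[t]+t\log\log t)$. If $V[t]/t\to0$, then $\bQ[t]/t\to\bb$ and $\limsup\overline\bg[T]\le\bb$ with probability 1.
\end{corollary}
\begin{proof}
By \eqref{inner}, part 2 applies with $i=1$ and $h[t]=2\zm V[t]$. The maximal inequality for nonnegative supermartingales gives \eqref{queue}. For the second claim, take $N=2^k$ and $\lambda=2\log k$ and apply the Borel--Cantelli lemma. The last claim follows because $\overline\bg[T]\le\bQ[T+1]/T=\bb+\bR[T+1]/T$.
\end{proof}

\subsection{Convergence time bound}
\begin{theorem}\label{thm:time}
Let the weight be constant. Fix $T$ and $\delta\in(0,1)$, and put $\lambda=\log\frac4\delta$. With probability at least $1-\delta$,
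\begin{align*}
\zb[T]&\le z^{opt}+\frac{B^2(4+5\lambda)}V+\zm\sqrt{\frac{2\lambda}T},\\
\overline g_l[T]&\le b_l+\sqrt{\frac{8V\zm+4B^2(2+\lambda)}T},\qquad l=1,\ldots,L.
\end{align*}
In particular, for $\varepsilon\le1$, $V=\lambda/\varepsilon$ and $T\ge\lambda/\varepsilon^3$, both errors are $\mathcal O(\varepsilon)$, with constants that depend only on $B$ and $\zm$.
\end{theorem}
The proof is in Appendix \ref{app:time}. It compares the final queue with each earlier queue, as in \cite{SZ}, so that the variance of the martingale is bounded by terms already present in \eqref{drift}. A similar self-bounding step appears in \cite{Harvey}.

Unlike the bounds of \cite{WYN}, Theorem \ref{thm:time} has a term that grows with the confidence and does not decay with $T$. The next section determines when such a term is unavoidable.

\section{Sample Path Cost under a Constant Weight}
\subsection{Truncation by a projection}
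Fix $n>0$ and let $\mathcal K\triangleq n(\C-\bp)$. Let $\bD[t]$ be the projection of $\bQ[t]$ onto $\mathcal K$, and put $\hat\bx[t]\triangleq\bp+\bD[t]/n\in\C$. For one constraint with largest slackness $\xi>0$, we get $D[t]=\min\{Q[t],n\xi\}$, which is the form of truncation used in \cite{WYN}. Define
\[
\Phi(\bq)\triangleq\max_{\bd\in\mathcal K}\left(\bq\cdot\bd-\tfrac12\|\bd\|^2\right).
\]
Since $\mathbf0\in\mathcal K$, we have $\Phi\ge0$ and $\Phi(\mathbf0)=0$. The gradient of $\Phi$ is the projection onto $\mathcal K$, which is 1-Lipschitz \cite{Moreau}.

\begin{lemma}\label{lem:trunc}
For a constant weight $V$,
\[
\Phi(\bQ[t+1])-\Phi(\bQ[t])+Vm[t]\le\frac{B^2}2+\Gamma[t]+\bD[t]\cdot\bze[t]-\frac{\|\bD[t]\|^2}{2n},
\]
where
\[
\Gamma[t]\triangleq\inf_{\bx\in\C}\big\{V\phi(\bx)+\bQ[t]\cdot(\hat\bx[t]-\bx)\big\}-\frac{\|\bD[t]\|^2}{2n}.
\]
\end{lemma}
\begin{proof}
We first check that $\Phi(\max\{\bq,\mathbf0\})\le\Phi(\bq)$. Given $\bd\in\mathcal K$, replace $d_l$ by $\min\{d_l,0\}$ wherever $q_l<0$. The resulting vector $\bd'$ is in $\mathcal K$, has no larger norm, and satisfies $\bq\cdot\bd'\ge\max\{\bq,\mathbf0\}\cdot\bd$. This proves the claim.

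By \eqref{normal}, $\bD[t]\cdot\bb\le0$. The smoothness of $\Phi$ therefore gives
\[
\Phi(\bQ[t+1])-\Phi(\bQ[t])\le\frac{B^2}2+\bD[t]\cdot(\bp-\bx[t])+\bD[t]\cdot\bze[t].
\]
The vector $\bQ[t]-\bD[t]$ is an outward normal to $\C$ at $\hat\bx[t]$. So for any $\bx\in\C$, \eqref{key} gives
\[
Vm[t]-V\phi(\bx)\le\bQ[t]\cdot(\bx[t]-\bx)\le\bD[t]\cdot(\bx[t]-\hat\bx[t])+\bQ[t]\cdot(\hat\bx[t]-\bx).
\]
Add the two displays and use $\bD[t]\cdot(\bp-\hat\bx[t])=-\|\bD[t]\|^2/n$.
\end{proof}

\subsection{Upper bounds on the cost}
The following is the main estimate. Each contact scale $2^{-k}$ has its own truncation level.

\begin{lemma}\label{lem:main}
Fix a constant weight $V$, a level $s\ge z^{opt}$, an integer $k\ge0$ and $\lambda>0$. With probability at least $1-3e^{-\lambda}$,
\begin{equation}\label{main}
\overline m[T]\le s+\frac{B^2}{2V}+\frac{\omega_k(s)\,T}{V4^k}+\frac{4^k(C_V+C_1\lambda)}T\quad\textrm{for all }T,
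\end{equation}
where $C_1=80\zm B^2$ and $C_V=2\zm(1+64V\zm+64B^2)$.
\end{lemma}
\begin{proof}
We may assume $\lambda\ge1$, since otherwise $3e^{-\lambda}>1$. Put
\[
n=16V\zm4^k,\qquad\tau_0=32\cdot4^k\big(2V\zm+B^2(2+\lambda)\big)\ge n.
\]
For $i\ge0$, apply \eqref{queue} with $N=N_i=2^{i+1}\tau_0$ and with $2^i\lambda$ in place of $\lambda$. The right side is at most $N_i^24^{-k-2}$. Use this bound for $N_i/2\le\tau\le N_i$. Outside an event of probability $\sum_ie^{-2^i\lambda}\le2e^{-\lambda}$, we obtain
\begin{equation}\label{cone}
\|\bR[\tau+1]\|\le2^{-k-1}\tau\quad\textrm{for all }\tau\ge\tau_0.
\end{equation}
Assume \eqref{cone}. Fix $t\le T$, write $\tau=t-1$, and omit the index $t$. We bound $\Gamma$ in three cases.

1. Suppose $\tau<\tau_0$. The choice $\bx=\hat\bx$ gives $\Gamma\le V\zm\le Vs+2V\zm$. There are at most $\tau_0+1$ such slots.

2. Suppose $\|\bD\|\ge n2^{-k-1}$. Then $\|\bD\|^2/(2n)\ge2V\zm$, and the same choice gives $\Gamma\le-V\zm\le Vs$.

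3. Suppose neither holds. Put $\bu=\hat\bx+(\bQ-\bD)/\tau$. Then $\Pi\bu=\hat\bx$, and
\[
\|\bu-\ba\|=\left\|\Big(\frac1n-\frac1\tau\Big)\bD+\frac{\bR}\tau\right\|\le2^{-k}.
\]
Let $\bx$ be the projection of $\bu$ onto $\C_s$, so that $e_s(\bu)=(\bu-\hat\bx)\cdot(\hat\bx-\bx)+\frac12\|\hat\bx-\bx\|^2$. Since $\bQ=\tau(\bu-\hat\bx)+\bD$ and $n\le\tau$,
\[
\bQ\cdot(\hat\bx-\bx)-\frac{\|\bD\|^2}{2n}\le\tau(\bu-\hat\bx)\cdot(\hat\bx-\bx)+\frac n2\|\hat\bx-\bx\|^2\le\tau e_s(\bu).
\]
Hence $\Gamma\le Vs+T4^{-k}\omega_k(s)$.

Now sum Lemma \ref{lem:trunc}, and apply part 1 of Lemma \ref{lem:conc} to $\bD[t]$. Outside a further event of probability $e^{-\lambda}$, for all $T$,
\[
V\sum_{t=1}^T(m[t]-s)\le\frac{TB^2}2+T^24^{-k}\omega_k(s)+2V\zm(\tau_0+1)+nB^2\lambda.
\]
Dividing by $VT$ gives \eqref{main}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let the weight $V$ be constant.\\
1. For every $\varepsilon>0$, $\Pr\big(\zb[T]>z^{pr}+\frac{B^2}{2V}+\varepsilon\big)\to0$ as $T\to\infty$.\\
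2. If $\sum_ke^{-c/\omega_k(s)}<\infty$ for some $s$ and $c>0$, then with probability 1,
\[
\limsup_{T\to\infty}\zb[T]\le s+\frac{B^2}{2V}+36B\sqrt{\frac{c\zm}V}.
\]
\end{theorem}
\begin{proof}
It suffices to treat $\overline m[T]$.

1. Fix $\lambda$ and take $s=z^{pr}+\varepsilon$, so that $\omega_k(s)\to0$. For large $T$, let $k$ be the largest integer with $4^k(C_V+C_1\lambda)\le\varepsilon T$. As $T\to\infty$, we have $k\to\infty$ while $T/4^k$ stays bounded. The right side of \eqref{main} is thus eventually at most $z^{pr}+\frac{B^2}{2V}+3\varepsilon$. Since $\varepsilon$ and $\lambda$ are arbitrary, the claim follows.

2. The hypothesis forces $\omega_k(s)\to0$, and hence $s\ge z^{opt}$. Put $\omega_k'=\max\{\omega_k(s),\frac1{k+1}\}$ and $\lambda_k=c/\omega'_{k-1}$ for $k\ge1$. Then $\sum_ke^{-\lambda_k}<\infty$. With probability 1, \eqref{main} therefore holds with $\lambda=\lambda_k$ for all large $k$ and all $T$.

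Fix $\varepsilon>0$. For large $T$, let $k$ be the largest integer with $4^k(C_V+C_1\lambda_k)\le\varepsilon T$. Then $k\to\infty$ as $T\to\infty$, and maximality gives
\[
\frac{\omega_k(s)T}{V4^k}\le\frac{4\omega_k'(C_V+C_1\lambda_{k+1})}{\varepsilon V}\longrightarrow\frac{4C_1c}{\varepsilon V}.
\]
Thus $\limsup\overline m[T]\le s+\frac{B^2}{2V}+\varepsilon+\frac{4C_1c}{\varepsilon V}$. Take $\varepsilon=2\sqrt{C_1c/V}$ and note that $4\sqrt{80}<36$.
\end{proof}

\subsection{Matching lower bounds}
This subsection uses Assumption \ref{as:noise}. For later use, its two lemmas allow varying weights. Choose $k_0\ge1$ such that $2^{-k_0}\|\bv[t]\|\le\sigma^2$ always holds. Fix a level $s$, a number $V>0$, and integers $j,K\ge1$ and $M\ge2$. Put
\[
H=1+B^2+4V\zm,\qquad G=MKj,\qquad\gamma=\frac{17H+M}K.
\]
Call $k\ge k_0$ \emph{active} if $\omega_k(s)\ge1/j$ and $V[G4^k]\le V$. Define the event
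\[
A_k\triangleq\{\zb[G4^k]>s-3\zm/M\}.
\]
The first lemma says that a small change of the arrival rates makes $A_k$ likely. It is proved in Appendix \ref{app:tilt}.

\begin{lemma}\label{lem:tilt}
For each active $k$, there is a nonnegative function $\Lambda_k$ of $\{\bv[t]:4^k<t\le G4^k\}$ such that
\[
\E\Lambda_k=1,\qquad\E\Lambda_k^2\le e^{G/\sigma^2},\qquad\E[\Lambda_k1_{A_k}]\ge1-\gamma.
\]
\end{lemma}
We combine different scales by the second moment method for mixtures of likelihood ratios, which is standard in hypothesis testing \cite{IS}.

\begin{lemma}\label{lem:mix}
Suppose $\gamma\le1$, and let $\mathcal I$ be a nonempty finite set of active indices. Then
\[
\Pr(A_k)\ge(1-\gamma)^2e^{-G/\sigma^2}\quad(k\in\mathcal I),\qquad
\Pr\Big(\bigcup_{k\in\mathcal I}A_k\Big)\ge1-\gamma-\sqrt{\frac{Ge^{G/\sigma^2}}{|\mathcal I|}}.
\]
\end{lemma}
\begin{proof}
The first bound follows from the Cauchy--Schwarz inequality. For the second, choose a residue class modulo $G$ that contains at least $|\mathcal I|/G$ members of $\mathcal I$. Their windows $(4^k,G4^k]$ are disjoint, so the corresponding $\Lambda_k$ are independent. Their average $\Lambda$ satisfies $\E(\Lambda-1)^2\le Ge^{G/\sigma^2}/|\mathcal I|$. For the union $A$ we have $\E[\Lambda1_A]\ge1-\gamma$, and $\Pr(A)\ge\E[\Lambda1_A]-\E|\Lambda-1|$.
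\end{proof}

\begin{theorem}\label{thm:lower}
Under Assumption \ref{as:noise}, the following hold for every constant weight $V$.\\
1. If $s'<z^{pr}$, then $\limsup_{T\to\infty}\Pr(\zb[T]>s')>0$.\\
2. With probability 1, $\limsup_{T\to\infty}\zb[T]\ge z^{as}$.
\end{theorem}
\begin{proof}
1. Choose $s\in(s',z^{pr})$ and $M$ with $s-3\zm/M\ge s'$. Since $\omega_k(s)\not\to0$, some $j$ has infinitely many active indices. Choose $K$ with $\gamma\le1/2$ and apply the first bound of Lemma \ref{lem:mix}.

2. Fix $s<z^{as}$, $M$, $k_1\ge k_0$, and $K$ with $\gamma\le1$. Let $n_j\le\infty$ be the number of $k\ge k_1$ with $\omega_k(s)\ge1/j$. Suppose that $n_j\le Ce^{cj}$ for all $j$, with constants $C,c>0$. Grouping each $k$ under the least $j$ that counts it gives
\[
\sum_{k\ge k_1}e^{-(c+1)/\omega_k(s)}\le\sum_{j\ge1}n_je^{-(c+1)(j-1)}<\infty,
\]
which contradicts $s<z^{as}$. Hence $\sup_jn_j/(MKj\,e^{MKj/\sigma^2})=\infty$. The square root in Lemma \ref{lem:mix} can therefore be made arbitrarily small using only indices $k\ge k_1$, and
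\[
\Pr\big(\zb[T]>s-3\zm/M\textrm{ for some }T\ge4^{k_1}\big)\ge1-\gamma.
\]
Letting $K\to\infty$ shows that this probability is 1. Finally, let $k_1\to\infty$, $M\to\infty$ and $s\uparrow z^{as}$.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} answer our question under Assumption \ref{as:noise}. A cost level above $z^{pr}+\frac{B^2}{2V}$ has a finite convergence time at every confidence. A level below $z^{pr}$ has none once $\delta$ is small enough. Furthermore, there is a deterministic function $\eta(V)$, tending to zero as $V\to\infty$, such that for every $V$,
\begin{equation}\label{exact}
z^{as}\le\limsup_{T\to\infty}\zb[T]\le z^{as}+\eta(V)\quad\textrm{with probability 1.}
\end{equation}

\subsection{Problems with no gap}
\begin{theorem}\label{thm:nogap}
Suppose that one of the following holds.
\begin{enumerate}
\item $\C$ is a polyhedron. This covers $L=1$ and all problems with finitely many events and options.
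\item $\ba\in\C$.
\item $\ba$ lies outside a certain set of Lebesgue measure zero, which depends only on $\mathcal P$.
\end{enumerate}
Then $z^{opt}=z^{pr}=z^{as}$. For every constant weight, $\limsup\zb[T]\le z^{opt}+\frac{B^2}{2V}$ with probability 1.
\end{theorem}
The proof, in Appendix \ref{app:nogap}, checks the series test. Part 3 rests on the Marcinkiewicz integral. Thus a gap requires overload, at least two constraints, a nonpolyhedral region and an exceptional load. Section \ref{sec:app} shows that a symmetric load can be exceptional.

\section{Exact Optimality under a Growing Weight}
A growing weight removes the gap on all problems at once, provided it grows fast enough. The following theorem is proved in Appendix \ref{app:growing}.

\begin{theorem}\label{thm:growing}
For a positive nondecreasing sequence $V[t]$, the following are equivalent.
\begin{enumerate}
\item On every problem that satisfies Assumption \ref{as:bounded}, with probability 1, $\zb[T]\to z^{opt}$ and $\limsup\overline\bg[T]\le\bb$.
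\item $V[t]/\log\log t\to\infty$ and $V[t]/t\to0$.
\end{enumerate}
\end{theorem}

\section{Application to Dynamic Load Balancing}\label{sec:app}
Two servers each drain one unit of work per slot. Each independently receives one or three units, with equal probability. A load balancer can be switched on for a slot at an energy cost $\beta>0$. It moves an amount $y$ of work from queue 1 to queue 2 and adds an overhead $f\ge0$ to each queue. In the notation of Assumption \ref{as:noise}, $\ba=(1,1)$, the entries of $\bv[t]$ are independent signs, $\sigma=1$, and the options in $\mathcal A'$ are
\[
(0,0,0)\ \ \textrm{(off)},\qquad(\beta,\ f-y,\ f+y)\ \ \textrm{(on)}.
\]
In both cases below, $|y|\le1/2$ and $f\le1/4$, so we can take $B=4$ and $\zm=\beta$. We have $\mathbf0\in\C_0$ and $\C\subset\{x_1+x_2\le0\}$. Hence $\bp=\mathbf0$, $\bb=(1,1)$ and $z^{opt}=0$. It is optimal to leave the balancer off.

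\subsection{Quadratic overhead}
Let $|y|\le1/2$ and $f=y^2$. Take $k\ge1$ and $\bu=(1+\mu,1-\mu)$ with $\mu>0$ and $2\mu^2=4^{-k}$. For $\bx=(y-f,-y-f)$,
\[
\tfrac12\|\bu-\bx\|^2=(1+f)^2+(\mu-y)^2.
\]
The choice $y=\mu/3$ gives $\frac12\dist(\bu,\C)^2\le1+\frac23\mu^2+\frac1{81}\mu^4$.

Now let $0<\theta<1$. A policy of cost at most $\theta\beta$ is on with probability at most $\theta$. By the Cauchy--Schwarz inequality, its mean transfer $\overline y$ and mean overhead $\overline f$ satisfy $\overline y^2\le\theta\overline f$. The vector $\bu-(\overline y-\overline f,-\overline y-\overline f)$ is nonnegative, so reducing service cannot shorten it. Therefore
\[
\tfrac12\dist(\bu,\C_{\theta\beta})^2\ge\min_{\overline y}\Big\{1+\frac{2\overline y^2}\theta+(\mu-\overline y)^2\Big\}=1+\frac{2\mu^2}{2+\theta},
\]
and
\begin{equation}\label{omega-example}
\omega_k(\theta\beta)\ge\frac1{2+\theta}-\frac13-\frac{4^{-k}}{324}.
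\end{equation}

\begin{corollary}\label{cor:example}
In this example, $z^{opt}=0$ and $z^{pr}=z^{as}=\beta$. For every constant weight $V$,
\[
\E\,\zb[T]\le\frac8V\ \textrm{ for all }T,\qquad\textrm{but}\qquad\limsup_{T\to\infty}\zb[T]=\beta\ \textrm{ with probability 1.}
\]
Also, for an absolute constant $C_2$,
\begin{equation}\label{tail-example}
\limsup_{T\to\infty}\Pr(\zb[T]>\beta/4)\ge\tfrac12e^{-C_2(1+\beta V)}.
\end{equation}
\end{corollary}
\begin{proof}
The first claims follow from \eqref{omega-example}, \eqref{expected} and Theorem \ref{thm:lower}. By \eqref{omega-example}, $\omega_k(\beta/2)\ge1/16$ for all $k\ge1$. Apply Lemma \ref{lem:mix} with
\begin{equation}\label{parameters}
s=\beta/2,\qquad j=16,\qquad M=12,\qquad K=\lceil4(17H+12)\rceil.
\end{equation}
Then $s-3\zm/M=\beta/4$, $\gamma\le1/4$ and $G\le C_2(1+\beta V)$, which gives \eqref{tail-example}.
\end{proof}
Take $\beta=4\varepsilon$. By \eqref{tail-example}, a finite convergence time at accuracy $\varepsilon$ and confidence $1-\delta$ requires
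\[
V\ge\frac1{4\varepsilon}\Big(\frac1{C_2}\log\frac1{2\delta}-1\Big).
\]
For small $\delta$, the weight in Theorem \ref{thm:time} therefore has the best worst-case order.

\subsection{Slightly superquadratic overhead}
This case separates $z^{pr}$ from $z^{as}$. Let $\ell(r)=\sqrt{\log\log(e^e/|r|)}$. Index the ``on'' options by $r\in[-\frac12,\frac12]$, with
\[
y(r)=r/\ell(r),\qquad y(0)=0,\qquad\chi(r)=\int_0^ry(r')\,dr',\qquad f(r)=ry(r)-\chi(r).
\]
The function $\chi$ is convex, $0\le f(r)\le ry(r)$, and $\chi(r)\sim r^2/(2\ell(r))$ as $r\to0$. For $|\mu|\le\frac12$, convexity gives $\max_r(\mu y(r)-f(r))=\chi(\mu)$, attained at $r=\mu$. So for $\bu=\kappa(1+\mu,1-\mu)$ with $\kappa>0$, and for $0\le\theta\le1$,
\[
\max_{\bx\in\C_{\theta\beta}}\bu\cdot\bx=2\kappa\theta\chi(\mu).
\]
We combine this with the identity $\frac12\|\bu\|^2-\frac12\dist(\bu,\C_s)^2=\max_{\bx\in\C_s}(\bu\cdot\bx-\frac12\|\bx\|^2)$. First, $e_0(\bu)\le2\kappa\chi(\mu)=o(\|\bu-\ba\|^2)$ as $\bu\to\ba$, so $z^{pr}=0$. Second, for $\kappa=1$ and $\theta<1$, the option $r=\mu$ gives
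\[
e_{\theta\beta}(\bu)\ge2(1-\theta)\chi(\mu)-2y(\mu)^2\sim(1-\theta)\frac{\mu^2}{\ell(\mu)}.
\]
Thus $\omega_k(\theta\beta)$ is at least a constant multiple of $1/\sqrt{\log k}$ for large $k$. The series diverges for every $c$, and $z^{as}=\beta$. In this example the cost is $\mathcal O(1/V)$ with probability tending to 1, and yet its upper limit is $\beta$ on almost every sample path.

\section{Conclusions}
In overload, the guarantees of drift-plus-penalty in expectation, with high probability and with probability 1 can differ. Under nondegenerate arrivals, the last two are determined for large $V$ by the contact between $\C_s$ and $\C$. The gaps occur only on a null set of loads, and on that set no running time removes them. A weight that grows faster than $\log\log t$ and slower than $t$ removes them everywhere. We have not determined the best rate $\eta(V)$ in \eqref{exact}, and we do not claim that the convergence time in Theorem \ref{thm:time} is optimal.

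\appendices
\section{Proof of Lemma \ref{lem:conc}}\label{app:conc}
If $\bd$ is $\F_{t-1}$-measurable, then $|\bd\cdot\bg[t]|\le B\|\bd\|$. Hoeffding's lemma gives
\begin{equation}\label{hoeffding}
\E[e^{\bd\cdot\bze[t]}\mid\F_{t-1}]\le e^{B^2\|\bd\|^2/2}.
\end{equation}
For part 1, take $\theta=1/(nB^2)$. The process $\exp\sum_{t\le T}(\theta\,\bd[t]\cdot\bze[t]-\frac12\theta^2B^2\|\bd[t]\|^2)$ is a nonnegative supermartingale with initial value 1. It ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$.

For part 2, put $\bZ[t]=\bR[t]-\bR[i]$. Projection onto the nonnegative orthant does not increase the distance to the nonnegative vector $\bQ[i]+(t+1-i)\bb$. Hence $\|\bZ[t+1]\|\le\|\bZ[t]+\bg[t]-\bb\|$, and
\[
\tfrac12\|\bZ[t+1]\|^2\le\tfrac12\|\bZ[t]\|^2+h[t]+2B^2+\bZ[t]\cdot\bze[t].
\]
The numbers $\theta_t=1/(B^2(N+t-i))$ satisfy $\theta_{t+1}+B^2\theta_{t+1}^2\le\theta_t\le1/(B^2N)$. By \eqref{hoeffding},
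\[
\exp\Big(\frac{\theta_t}2\|\bZ[t]\|^2-\frac1{B^2N}\sum_{\tau=i}^{t-1}(h[\tau]+2B^2)\Big),\qquad t\ge i,
\]
is a supermartingale with respect to $\{\F_{t-1}\}$, with initial value 1. For $t-i\le N$ we have $\theta_t\ge1/(2B^2N)$, so it dominates the stated process.\hfill$\square$

\section{Proof of Theorem \ref{thm:time}}\label{app:time}
Let $i\le t$. Apply \eqref{key} in slot $i$ with $\bx=\bx[t]$, and use $\phi(\bx[t])\le m[t]$. This gives
\[
-\psi[i]\le V(m[t]-z^{opt})+\bQ[i]\cdot(\bp-\bx[t])=-\psi[t]-(\bQ[t]-\bQ[i])\cdot(\bp-\bx[t]).
\]
By \eqref{normal}, it follows that $(\bR[t]-\bR[i])\cdot(\bp-\bx[t])\le\psi[i]$. For $i\le T$, put $Y_i=\|\bR[T+1]-\bR[i]\|^2-4T\psi[i]$. Part 2 of Lemma \ref{lem:conc}, with $N=T$, gives $\E\exp(Y_i/(4B^2T))\le e^2$. By convexity, the average of the $Y_i$ satisfies the same bound. By Markov's inequality, this average is at most $4B^2T(2+\lambda)$ with probability at least $1-e^{-\lambda}$. On that event,
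\[
\frac1T\sum_{i=1}^T\|\bR[i]\|^2\le2\|\bR[T+1]\|^2+8\sum_{i=1}^T\psi[i]+8B^2T(2+\lambda).
\]
Apply part 1 of Lemma \ref{lem:conc} with $n=4T$. Outside a second event of probability $e^{-\lambda}$,
\[
\sum_{t=1}^T\bR[t]\cdot\bze[t]\le\tfrac14\|\bR[T+1]\|^2+\sum_{t=1}^T\psi[t]+B^2T(2+5\lambda).
\]
Summing \eqref{drift} now gives $V(\overline m[T]-z^{opt})\le B^2(4+5\lambda)$.

The Azuma--Hoeffding inequality gives $\zb[T]-\overline m[T]\le\zm\sqrt{2\lambda/T}$ outside a third such event. Inequality \eqref{queue} with $N=T$, together with $\overline\bg[T]\le\bb+\bR[T+1]/T$, gives the constraint bounds outside a fourth. The total failure probability is at most $4e^{-\lambda}=\delta$.\hfill$\square$

\section{Proof of Lemma \ref{lem:tilt}}\label{app:tilt}
Put $t_0=4^k$, $t_1=Kj4^k$ and $T=Mt_1=G4^k$. Since $k$ is active, $s<\zm$ and there is a vector $\bu$ with $\|\bu-\ba\|\le2^{-k}$ and $e_s(\bu)\ge4^{-k}/j=K/t_1$. Define
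\[
\Lambda_k=\prod_{t=t_0+1}^T\big(1+(\bu-\ba)^\top\Sigma^{-1}\bv[t]\big).
\]
The factors are independent and nonnegative. Each has mean 1 and second moment at most $1+4^{-k}/\sigma^2$. This proves the first two claims.

For the rest of the proof, probabilities and expectations refer to the measure with density $\Lambda_k$. Under it the events $w[t]$ remain independent, and $\bv[t]$ remains independent of $w'[t]$. For $t_0<t\le T$, the mean of $\bv[t]$ is $\bu-\ba$. The set of mean options in $\mathcal A'(w'[t])$ does not depend on the law of $\bv[t]$, because $\bv[t]$ only randomizes that choice. In these slots the system therefore has load $\bu$ and the same sets $\C_s$. We define $m[t]$, $\bx[t]$ and $\bze[t]$ accordingly. Lemmas \ref{lem:key} and \ref{lem:drift} then apply in these slots with
\[
\bp'=\Pi\bu,\qquad\bb'=\bu-\bp',\qquad\bR'[t]=\bQ[t]-(t-1)\bb',
\]
and with $\phi(\bp')$ in place of $z^{opt}$.

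In the first $t_0$ slots, Lemma \ref{lem:drift} gives $\E\|\bR[t_0+1]\|^2\le(H-1)t_0$. The map $\bu\mapsto\bu-\Pi\bu$ is nonexpansive, so $\|\bb'-\bb\|\le t_0^{-1/2}$. Hence $\E\|\bR'[t_0+1]\|^2\le2Ht_0$. For $t_0<t\le T$, Lemma \ref{lem:drift} gives
\[
\E\|\bR'[t+1]\|^2+2(t-1)\,\E\big[\bb'\cdot(\bp'-\bx[t]+\bnu[t])\big]\le\E\|\bR'[t]\|^2+H.
\]
It follows that $\E\|\bR'[t+1]\|^2\le2HT$ for $t_0\le t\le T$. It also follows that the second terms on the left, which are nonnegative, sum to at most $2HT$. Put
\[
\brho=\frac1{T-t_1}\sum_{t=t_1+1}^T(\bp'-\bx[t]+\bnu[t])=\frac1{T-t_1}\Big(\bR'[T+1]-\bR'[t_1+1]-\sum_{t=t_1+1}^T\bze[t]\Big).
\]
Since $T-t_1\ge T/2\ge t_1$, the two expressions give, respectively,
\[
\E[\bb'\cdot\brho]\le\frac{2H}{t_1},\qquad\E\|\brho\|^2\le\frac{3(4H+B^2)T}{(T/2)^2}\le\frac{30H}{t_1}.
\]
The nonnegative variable $J=\bb'\cdot\brho+\frac12\|\brho\|^2$ therefore has mean at most $17H/t_1$.

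Suppose that the average of $m[t]$ over $t_1<t\le T$ is at most $s$. By Lemma \ref{lem:key} and $\bnu[t]\ge\mathbf0$, we then have $\bp'-\brho\in\C_s$. Hence
\[
\frac K{t_1}\le e_s(\bu)\le\tfrac12\|\bb'+\brho\|^2-\tfrac12\|\bb'\|^2=J.
\]
By Markov's inequality, this has probability at most $17H/K$. In the remaining case,
\[
\overline m[T]>(1-1/M)s-\zm/M\ge s-2\zm/M.
\]
By Chebyshev's inequality, $|\zb[T]-\overline m[T]|>\zm/M$ has probability at most $M^2/T\le M/K$. So $A_k$ has probability at least $1-\gamma$ under the new measure.\hfill$\square$

\section{Proof of Theorem \ref{thm:nogap}}\label{app:nogap}
We show that $\sum_k\omega_k(s)^{L+1}<\infty$ for every rational $s>z^{opt}$. This implies that $\sum_ke^{-c/\omega_k(s)}<\infty$ for every $c>0$. The theorem then follows from part 2 of Theorem \ref{thm:upper}, on letting $c\downarrow0$ and $s\downarrow z^{opt}$.

1. Near $\bp$, a polyhedron coincides with a cone with apex $\bp$. So there is $r>0$ such that $\bp+r(\bx-\bp)/\|\bx-\bp\|\in\C$ for all $\bx\in\C\setminus\{\bp\}$. By convexity, $\phi(\bx)\le z^{opt}+2\zm\|\bx-\bp\|/r$ for $\bx\in\C$ with $\|\bx-\bp\|\le r$. Thus $\Pi\bu\in\C_s$ for all $\bu$ near $\ba$, and $\omega_k(s)=0$ for large $k$.

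The other two parts use the following observation. Let $f_k:\mathbb R^L\to\mathbb R$ be 2-Lipschitz with $0\le f_k(\bq)\le\|\bq\|$, and put $r_k=\max_{\|\bq\|\le1}f_k(\bq)$. Then $f_k\ge r_k/2$ on a ball of radius $r_k/4$ inside $\{\|\bq\|\le2\}$. Hence
\begin{equation}\label{balls}
\sum_{k\ge1}\int_{\|\bq\|\le2}f_k(\bq)\,d\bq<\infty\quad\Longrightarrow\quad\sum_{k\ge1}r_k^{L+1}<\infty.
\end{equation}

2. Here $\bp=\ba$. Choose an integer $j\ge1$ with $2^{1-j}\zm\le s-z^{opt}$. By convexity, $\C_s-\ba\supset2^{-j}(\C-\ba)$. The functions $d_k(\bq)=\dist(\bq,2^k(\C-\ba))$ are 1-Lipschitz, at most $\|\bq\|$, and nonincreasing in $k\in\mathbb Z$. Put $f_k=d_{k-j}-d_k$. For $\|\bq\|\le1$,
\[
4^ke_s(\ba+2^{-k}\bq)\le\tfrac12\big(d_{k-j}(\bq)^2-d_k(\bq)^2\big)\le f_k(\bq).
\]
So $\omega_k(s)\le r_k$. Telescoping gives $\sum_kf_k(\bq)\le j\|\bq\|$, and \eqref{balls} applies.

3. The theorem of Marcinkiewicz \cite[Chapter I, Section 2.3]{Stein} states that if $F\subset\mathbb R^L$ is closed, then for almost every $\ba\in F$,
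\[
I_F(\ba)\triangleq\int_{\|\bd\|\le1}\frac{\dist(\ba+\bd,F)}{\|\bd\|^{L+1}}\,d\bd<\infty.
\]
Apply it to the closed sets $F_s=\{\bu:\Pi\bu\in\C_s\}$ for rational $s$, and discard the union of the exceptional sets. For a remaining load $\ba$ and a rational $s>z^{opt}$, we have $\ba\in F_s$ and $I_{F_s}(\ba)<\infty$.

The function $\frac12\dist(\cdot,\C)^2$ is convex, with gradient $\bu'-\Pi\bu'$ at $\bu'$. So for any $\bu$ and any $\bu'\in F_s$,
\begin{align*}
\tfrac12\dist(\bu,\C_s)^2\le\tfrac12\|\bu-\Pi\bu'\|^2&=\tfrac12\dist(\bu',\C)^2+(\bu'-\Pi\bu')\cdot(\bu-\bu')+\tfrac12\|\bu-\bu'\|^2\\
&\le\tfrac12\dist(\bu,\C)^2+\tfrac12\|\bu-\bu'\|^2.
\end{align*}
Thus $e_s(\bu)\le\frac12\dist(\bu,F_s)^2$. Put $f_k(\bq)=2^k\dist(\ba+2^{-k}\bq,F_s)$. Then $\omega_k(s)\le r_k^2/2\le r_k$, and
\[
\sum_{k\ge1}\int_{\|\bq\|\le2}f_k(\bq)\,d\bq=\sum_{k\ge1}2^{k(L+1)}\int_{\|\bd\|\le2^{1-k}}\dist(\ba+\bd,F_s)\,d\bd\le2^{L+2}I_{F_s}(\ba)<\infty.
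\]
Again \eqref{balls} applies.\hfill$\square$

\section{Proof of Theorem \ref{thm:growing}}\label{app:growing}
\emph{Sufficiency.} Corollary \ref{cor:queue} gives the constraint bound. It also gives an almost surely finite $C$ with $\|\bR[t]\|^2\le CtV[t]$ for all $t$. Divide \eqref{drift} by $V[t]$ and sum. Since $1/V[t]$ is nonincreasing and $\bR[1]=\mathbf0$, the weighted increments of $\|\bR[t]\|^2$ have a nonnegative sum. Hence
\[
\overline m[T]-z^{opt}\le\frac1T\sum_{t=1}^T\frac{2B^2}{V[t]}+\frac1T\sum_{t=1}^T\frac{\bR[t]\cdot\bze[t]}{V[t]}.
\]
The first term tends to zero. For the second, fix $\varepsilon>0$ and apply part 1 of Lemma \ref{lem:conc} with $n=\varepsilon2^k/\log k$ and $\lambda=2\log k$. By the Borel--Cantelli lemma, with probability 1, for all large $k$ and all $T\le2^k$,
\[
\sum_{t=1}^T\frac{\bR[t]\cdot\bze[t]}{V[t]}\le\frac{C\log k}{2\varepsilon2^k}\left(\frac{2^k}{V[1]}+\frac{4^k}{V[\lceil2^{k/2}\rceil]}\right)+2B^2\varepsilon2^k=(2B^2\varepsilon+o(1))2^k.
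\]
Here we split $\sum_tt/V[t]$ at $2^{k/2}$ and used $V[\lceil2^{k/2}\rceil]/\log k\to\infty$. Take $2^{k-1}<T\le2^k$ and let $\varepsilon\downarrow0$. This gives $\limsup\zb[T]\le z^{opt}$, and \eqref{benchmark} gives convergence.

\emph{Necessity of $V[t]/\log\log t\to\infty$.} Suppose that $V[t]\le A\log\log t$ for some $A>0$ and infinitely many $t$. Use the example with quadratic overhead and $\beta=1/(2AC_2)$. For such a $t$, take $V=V[t]$ and the parameters \eqref{parameters}. Then $G\le C_2+\frac12\log\log t$, so $Ge^G=o(\log t)$.

For large $t$, every index in $\mathcal I=\{k:\sqrt t\le4^k\le t/G\}$ is active, and $|\mathcal I|\ge\frac14\log t$. By Lemma \ref{lem:mix}, with probability at least $1/2$ there is a time $T\ge\sqrt t$ with $\zb[T]>\beta/4$. Since $t$ can be arbitrarily large, $\Pr(\limsup\zb[T]\ge\beta/4)\ge1/2$, whereas $z^{opt}=0$.

\emph{Necessity of $V[t]/t\to0$.} Suppose that $V[t]\ge At$ for some $A>0$ and infinitely many $t$. Take $L=1$, load zero, and the two options $(z_0,z_1)=(0,\alpha)$ and $(1,0)$, where $\alpha>0$ and $2\alpha^2<A$. This problem is feasible, so $b=0$. For such a $t$ and all $t<\tau\le2t$, we have $\alpha Q[\tau]\le2\alpha^2t<V[\tau]$. The algorithm then picks the first option in all of these slots. Hence $\overline g[2t]\ge\alpha/2$ infinitely often.\hfill$\square$

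\begin{thebibliography}{99}
\bibitem{WYN} X.~Wei, H.~Yu, and M.~J. Neely, ``A probabilistic sample path convergence time analysis of drift-plus-penalty algorithm for stochastic optimization,'' arXiv:1510.02973, 2015.
\bibitem{Neely2010} M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{TE} L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Automatic Control}, vol.~37, 1992.
\bibitem{NeelyP1} M.~J. Neely, ``Queue stability and probability 1 convergence via Lyapunov optimization,'' arXiv:1008.3519, 2010.
\bibitem{NeelySimple} M.~J. Neely, ``A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs,'' arXiv:1412.0791, 2014.
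\bibitem{YNW} H.~Yu, M.~J. Neely, and X.~Wei, ``Online convex optimization with stochastic constraints,'' in \emph{Advances in Neural Information Processing Systems}, 2017.
\bibitem{YLL} K.~Yu, J.~Lee, and D.~Lee, ``Constrained online convex optimization without Slater's condition,'' arXiv:2606.31480, 2026.
\bibitem{GT} L.~Georgiadis and L.~Tassiulas, ``Optimal overload response in sensor networks,'' \emph{IEEE Trans. Information Theory}, vol.~52, 2006.
\bibitem{SW} D.~Shah and D.~Wischik, ``Fluid models of congestion collapse in overloaded switched networks,'' \emph{Queueing Systems}, vol.~69, 2011.
\bibitem{CAB} C.~W. Chan, M.~Armony, and N.~Bambos, ``Fairness in overloaded parallel queues,'' arXiv:1011.1237, 2010.
\bibitem{CG} A.~Chiche and J.~C. Gilbert, ``How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem,'' \emph{J. Convex Analysis}, vol.~23, 2016.
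\bibitem{DZ} Y.-H. Dai and L.~Zhang, ``The augmented Lagrangian method can approximately solve convex optimization with least constraint violation,'' \emph{Mathematical Programming}, vol.~200, 2023.
\bibitem{ACT} R.~Andrews, J.~Carpentier, and A.~Taylor, ``Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms,'' arXiv:2506.22428, 2025.
\bibitem{Liu} Z.~Liu, T.~D. Nguyen, T.~H. Nguyen, A.~Ene, and H.~L. Nguyen, ``High probability convergence of stochastic gradient methods,'' in \emph{Proc. ICML}, 2023.
\bibitem{SZ} O.~Shamir and T.~Zhang, ``Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes,'' in \emph{Proc. ICML}, 2013.
\bibitem{Harvey} N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa, ``Tight analyses for non-smooth stochastic gradient descent,'' in \emph{Proc. COLT}, 2019.
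\bibitem{Moreau} J.-J. Moreau, ``Proximit\'e et dualit\'e dans un espace hilbertien,'' \emph{Bull. Soc. Math. France}, vol.~93, 1965.
\bibitem{IS} Yu.~I. Ingster and I.~A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{Stein} E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\end{thebibliography}
\end{document}
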